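\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\nt}{{n_{\rm t}}}
\newcommand{\nr}{{n_{\rm r}}}
\newcommand{\nts}{{n_{{\rm t},s}}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Id}{\mathsf{I}}
\newcommand{\Rm}{\mathsf{R}}
\newcommand{\Gm}{\mathsf{G}}
\newcommand{\Cm}{\mathsf{C}}
\newcommand{\Km}{\mathsf{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\ld}{ld}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The Capacity Pre-Log Region of Bandlimited Rayleigh Fading Multiple-Access Channels with Many Receive Antennas or Fast Fading}
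\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the noncoherent multiple-input multiple-output (MIMO) multiple-access channel (MAC) with $\nr$ receive antennas, whose links are independent, identically distributed, stationary Rayleigh fading processes with spectrum occupying $[-\lambda_D,\lambda_D]$. We derive a pre-log region that is achievable with nearest neighbour decoding and codeword-assisted channel estimation, and an outer bound that holds for all codes. For any numbers of users and transmit antennas, the two coincide unless $\frac1m-\frac1{\nr}<2\lambda_D<\frac1m-\frac1{2\nr}$ for an integer $m\ge3$. In the excluded cases their sum pre-logs differ by less than one. In particular, we determine the capacity pre-log region for all antenna numbers when $\lambda_D\ge1/6$, and for every $\lambda_D$ when $\nr$ is sufficiently large. The best sum pre-log over all antenna numbers is the largest integer strictly below $1/(2\lambda_D)$.
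\end{abstract}

\section{Introduction and Channel Model}

Several terminals send independent messages to one receiver over MIMO fading links. Every terminal knows the law of the fading, and none knows its realisation. The quantity of interest is the pre-log region, which describes how the achievable rates grow with the logarithm of the signal-to-noise ratio (SNR).

Asyhari, Koch and Guill\'en i F\`abregas \cite{AKG11,AKG20} found the two-user pre-log region of nearest neighbour decoding with orthogonal pilots. To our knowledge it is the best published result for joint transmission over this channel. They also observed that it cannot be enlarged without using fewer pilots. Whether a given region is optimal has been open even for one user with several receive antennas \cite{AKG20,Morg}.

In this paper we remove the pilots and obtain a strictly larger region with the same distance metric. Our main contribution is a converse. It shows that the new region is the capacity pre-log region outside explicit short intervals of Doppler bandwidths. The converse needs neither slow fading nor a bound on the number of transmit antennas.

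There are $K\ge1$ users. User $s$ has $\nts$ antennas, and $\nt=\sum_s\nts$. We abbreviate $\nr$ to $N$ and the SNR to $\rho$. At time $k$ the receiver observes
\begin{equation}\label{eq:channel}
Y_k=\sqrt\rho\sum_{s=1}^K\HH_{s,k}\,x_{s,k}+Z_k\in\CC^N ,
\end{equation}
where $x_{s,k}\in\CC^{\nts}$ and the noise entries are independent and identically distributed (i.i.d.) $\mathcal{CN}(0,1)$. The $N\nt$ entries of the fading matrices are independent, zero-mean, unit-variance, circularly-symmetric, stationary Gaussian processes. As in \cite{AKG11}, they share a power spectral density $f_H$ that is positive for $|\lambda|\le\lambda_D$ and zero elsewhere, with $0<\lambda_D<1/2$. Fading, noise and messages are independent, and there is no feedback. Each codeword of user $s$ has average power at most $\nts$.\footnote{Averaging the constraint over the codebook gives the same pre-logs. Keeping the weaker half of each codebook yields a per-codeword constraint at twice the power and multiplies the average error probability by at most $2^K$.} Logarithms are natural, $y^+=\max(y,0)$, and
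\[
\mu\triangleq2\lambda_D,\qquad\nu\triangleq1/N .
\]

\section{Transmission Scheme}\label{sec:scheme}

User $s$ activates $M_s\le\nts$ antennas. The codebook entries for these antennas are drawn i.i.d.\ uniformly from the complex unit disc. No pilots are sent. A codeword consists of many frames, each of length $n$.

Let $x_k(w)$ be the stacked input of all active antennas for the message tuple $w$. In each frame, the receiver computes the linear minimum mean-square error estimate $\hat{\mathsf H}_k(w)$ of the fading as if $x(w)$ were a pilot sequence. It then decides on
\begin{equation}\label{eq:decoder}
\hat w=\arg\min_w\sum_k\bigl\|y_k-\sqrt\rho\,\hat{\mathsf H}_k(w)\,x_k(w)\bigr\|^2 .
\end{equation}
We allow time sharing between choices of $(M_1,\dots,M_K)$.

The metric in \eqref{eq:decoder} is that of \cite{AKG11}, but the estimate now depends on $w$, so the receiver is more complex. Estimating the channel separately for each hypothesis is the idea behind per-survivor processing \cite{PSP}.

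\section{The MAC Pre-Log}

A nonnegative tuple $(\Pi_1,\dots,\Pi_K)$ is \emph{achievable} if there are rate tuples $(R_s(\rho))_s$, each achievable with vanishing average error probability, such that $\liminf_{\rho\to\infty}R_s(\rho)/\log\rho\ge\Pi_s$ for every $s$. The \emph{capacity pre-log region} $\Pi_{\mathcal C}$ is the closure of the set of achievable tuples.

For one user and $N=1$, the pre-log under a peak-power constraint is $1-\mu$ \cite{Lap,KL}. For one user and general $N$, Etkin and Tse \cite{ET} proved the lower bound $m(1-m\mu)$ with $m=\min(\nt,N)$. For two users, the region of \cite[Th.~1]{AKG11} and \cite{AKG20} is
\begin{equation}\label{eq:old}
\Pi_s\le\min(N,\nts)\Bigl(1-\frac{\nt}{L^*}\Bigr),\qquad
\Pi_1+\Pi_2\le\min(N,\nt)\Bigl(1-\frac{\nt}{L^*}\Bigr),
\end{equation}
where $L^*=\lfloor1/\mu\rfloor$.

More is known when the fading is independent from block to block. Ngo, Yang and Guillaud \cite{NYG} found the region for two single-antenna users in constant block fading. For correlated block fading, Morgenshtern \emph{et al.} \cite{Morg} showed that extra receive antennas can replace pilots. MIMO lower bounds were given by Karzand and Zheng \cite{KZ} and, for generic link-dependent correlations, by Koliander \emph{et al.} \cite{Kol}. These results do not cover \eqref{eq:channel}, where the length of the correlated fading sequence tends to infinity before the SNR does.

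The dimension count of \cite{Morg,Kol} suggests the quantity
\begin{equation}\label{eq:D}
D\triangleq\max_{m=1,2,\dots}\min\{m,\,N(1-m\mu)\}=\max\{m^*-1,\,N(1-m^*\mu)\},\qquad
m^*\triangleq\Bigl\lceil\frac N{1+N\mu}\Bigr\rceil .
\end{equation}
For $B\ge0$, let
\[
\cP(B)\triangleq\Bigl\{(\Pi_s)_s\colon\ 0\le\Pi_s\le\nts\ \text{for all }s,\quad\sum_s\Pi_s\le B\Bigr\}.
\]

\begin{theorem}\label{th:ach}
For the MAC \eqref{eq:channel}, the scheme of Section~\ref{sec:scheme} achieves the pre-log region $\cP(D)$.
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:ach}.\end{IEEEproof}

\begin{theorem}\label{th:conv}
For the MAC \eqref{eq:channel}, we have $\Pi_{\mathcal C}\subseteq\cP(B)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $B=m-1+\bigl[N(1-m\mu)-m/2\bigr]^+$, where $m\ge2$ is any integer;
\item[(ii)] $B=N/(1+N\mu)$;
\item[(iii)] $B=N(1-m^*\mu)$, provided that $(m^*-1+\sqrt{m^*})\,\mu\le1-(m^*-1)/N$.
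\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Section~\ref{sec:conv}.\end{IEEEproof}

\begin{corollary}[Capacity pre-log region]\label{cor:exact}
We have $\Pi_{\mathcal C}=\cP(D)$, except possibly when some integer $m$ with $3\le m\le\min(\nt,N)$ satisfies
\begin{equation}\label{eq:gap}
\max\Bigl\{\frac1m-\frac1N,\ \frac{1-(m-1)/N}{m-1+\sqrt m}\Bigr\}<\mu<\frac1m-\frac1{2N}.
\end{equation}
In particular, $\Pi_{\mathcal C}=\cP(D)$ whenever $\mu\ge\frac13-\frac1{2N}$.
\end{corollary}
\begin{IEEEproof}
Take $m=m^*$, so that $m\le N$ and $\mu\ge1/m-1/N$. If $m>\nt$, then $D\ge\nt$ and the sum constraint is inactive. If $\mu=1/m-1/N$, then (ii) gives $B=D$. If $\mu$ is at most the second term of the maximum, as it always is for $m=1$, then (iii) gives $B\le D$. If $m=2$, or if $m\ge3$ and $\mu\ge1/m-1/(2N)$, then (i) gives $B\le D$.
\end{IEEEproof}

\begin{corollary}[Many receive antennas]\label{cor:sat}
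Let $L^\circ$ be the largest integer strictly below $1/\mu$. For all numbers of users and antennas, $\Pi_{\mathcal C}\subseteq\cP(L^\circ)$. Equality holds if $N\ge L^\circ/(1-L^\circ\mu)$. For $\nt\ge L^\circ$, this condition is also necessary.
\end{corollary}
\begin{IEEEproof}
Use (i) with $m=L^\circ+1$. The condition on $N$ implies $D\ge L^\circ$. If it fails, then (ii) gives $B<L^\circ$.
\end{IEEEproof}

\begin{remark}
For two users, $\cP(D)$ strictly contains \eqref{eq:old} for all parameters. Indeed, taking $m=\min(N,\nt)$ in \eqref{eq:D} shows that the sum bound in \eqref{eq:old} is at most $\min(\nt,D)$, and strictly smaller if $N\ne\nt$. If $N=\nt$, the individual bounds are strictly smaller than $\min(\nts,D)$. Moreover, the sum pre-log in \eqref{eq:old} never exceeds $L^*/4$, whereas $L^\circ\ge L^*-1$.
\end{remark}

\begin{remark}
Salim and Slock \cite{SS} state that the single-user pre-log is $m(1-m\mu)$ with $m=\min\{\nt,N,1/(2\mu)\}$. By Theorem~\ref{th:ach}, this cannot hold in general for \eqref{eq:channel}: for $\nt=1$, $N=2$ and $\mu\le1/2$, the pre-log is $1$.
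\end{remark}

\begin{remark}
We do not determine $\Pi_{\mathcal C}$ on the intervals \eqref{eq:gap}, and we do not claim that $\cP(D)$ is optimal there. On these intervals, bound (ii) exceeds $D$ by less than one. Their total measure is at most $\sqrt{2/N}$, because each has length at most $1/(2N)$ and those with $m\ge\sqrt{2N}$ lie below $1/\sqrt{2N}$.
\end{remark}

\section{Joint-Transmission vs.\ TDMA}

By time-division multiple access (TDMA) we mean time sharing between arbitrary single-user codes. Suppose that $K\ge2$ and that Corollary~\ref{cor:exact} gives $\Pi_{\mathcal C}=\cP(D)$. User $s$ alone then has pre-log $\min(\nts,D)$. Hence TDMA attains the optimal sum pre-log if and only if $\max_s\nts\ge D$. It attains the whole region if and only if $\min_s\nts\ge D$.

\subsection{Fast Fading}
Let $\lambda_D=0.15$, so that $L^*=3$. The joint-transmission and TDMA schemes of \cite{AKG11} both have sum pre-log at most $2/3$. For every $\nt\ge3$, the optimal sum pre-log is as follows.
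\begin{center}
\begin{tabular}{c|cccccc}
$N$&1&2&3&4&5 to 15&30 or more\\\hline
sum pre-log&0.7&1&1.2&1.6&2&3
\end{tabular}
\end{center}
The values $16\le N\le29$ fall under \eqref{eq:gap}. For two users with two antennas each, TDMA is thus optimal for $N\le15$ and suboptimal for $N\ge30$.

\subsection{Slow Fading}
If $\mu\le1/\bigl(N(N-1+\sqrt N)\bigr)$, then $m^*=N$ and (iii) gives $\Pi_{\mathcal C}=\cP\bigl(N(1-N\mu)\bigr)$. If also $\nt=N$ and $1/\mu$ is an integer, the pilot scheme of \cite{AKG11} attains the optimal sum pre-log, though not the whole region.

\section{Proof of Theorem~\ref{th:ach}}\label{sec:ach}

\subsection{Preliminaries}
The following notation serves both proofs. Multiplying $Y_k$ by a known phase, we may assume that the spectral density, now called $f$, occupies $[0,\mu]$. Put $\omega=e^{2\pi\mathrm i/n}$. For an integrable $g\ge0$ on $\mathbb R$ and a sequence of vectors $x=(x_1,\dots,x_n)$, define the positive semidefinite $n\times n$ matrices
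\[
\Rm[g]_{kl}=\int e^{2\pi\mathrm i(k-l)\lambda}g(\lambda)\,d\lambda,\qquad
(\Cm_d)_{kl}=\frac1n\sum_{j=0}^{d-1}\omega^{j(k-l)},\qquad
(\Gm_x)_{kl}=x_k^\T\bar x_l .
\]
Let $\Rm=\Rm[f]$, and let $\circ$ denote the entrywise product. Given the stacked input $x$, the outputs of the receive antennas are independent, each with covariance $\Id+\rho\,\Gm_x\circ\Rm$.

On positive semidefinite matrices, $\ld A\triangleq\log\det(\Id+A)$ is monotone, concave, subadditive and $1$-Lipschitz in the trace norm $\|\cdot\|_1$. Entrywise multiplication by a positive semidefinite matrix preserves the semidefinite order. It multiplies trace norms by at most the largest diagonal entry of that matrix.

Szeg\H o's theorem states that, for integrable $g$ supported in $[0,1]$, the eigenvalue distribution of $\Rm[g]$ converges weakly to the distribution of $g$ under Lebesgue measure on $[0,1]$ \cite{ZT}. We also use the standard approximation
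\begin{equation}\label{eq:circ}
\bigl\|\Rm[1_{[0,b]}]-\Cm_d\bigr\|_1=o(n)\qquad\text{if }d/n\to b .
\end{equation}
To see this for $b\le1$, we may take $d\le n$. Both matrices then lie between $0$ and $\Id$ and have trace $bn+o(n)$, which bounds their squared Frobenius norms. On each fixed diagonal their entries have the same limit, and the squared moduli of these limits sum to $b$. So the Frobenius distance is $o(\sqrt n)$. For larger $b$, subtract a multiple of $\Id$.

\subsection{The Output Entropy}
Let $M=\sum_sM_s\le N$, and let $(X,Y)$ be the input and output in one frame.

\begin{lemma}\label{lem:low}
For every set $\cJ$ of $j\ge1$ active antennas,
\[
\liminf_{\rho\to\infty}\liminf_{n\to\infty}\frac{h(Y|X_{\cJ^c})}{n\log\rho}\ge\kappa\triangleq\min\{N,\,j+NM\mu\}.
\]
\end{lemma}

The use of a Jacobian, B\'ezout's theorem and subharmonicity follows \cite{Kol}. Here we need estimates that are uniform in $n$, and a rank computation for links with equal correlation.

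\begin{IEEEproof}
\emph{Step 1: the Jacobian.} Write each fading sequence as $\Rm^{1/2}$ times a standard Gaussian vector. Collect these vectors, $X_\cJ$ and the noise in $\zeta\in\CC^b$, where $b=O(n)$. For fixed $X_{\cJ^c}$, the output is a holomorphic polynomial of degree two in $\zeta$. Its Jacobian $J$ satisfies $JJ^\dagger=\Id+\rho\Gamma(X,H)$, where
\[
\Gamma(x,H)=(\Gm_x\circ\Rm)\otimes\Id_N+\bigoplus_{k}H_kH_k^\dagger
\]
and $H_k$ is the $N\times j$ fading matrix of the antennas in $\cJ$.

Let $A=A(\zeta)$ be the column set of a largest maximal minor of $J$. By the Cauchy--Binet formula, $|\det J_A|^2\ge2^{-b}\det JJ^\dagger>0$. Given $A$, the map $\zeta\mapsto(Y,\zeta_{A^c})$ has real Jacobian $|\det J_A|^2$, and it is at most $2^{Nn}$-to-one by B\'ezout's theorem. Hence
\[
h(Y,\zeta_{A^c}|A)\ge h(\zeta|A)+\E\log|\det J_A|^2-Nn\log2 .
\]
Moreover, $h(\zeta|A)\ge h(\zeta)-b\log2\ge0$ and $h(\zeta_{A^c}|A)\le b\log\pi+\E\|\zeta\|^2=O(n)$. Averaging over $X_{\cJ^c}$ gives
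\begin{equation}\label{eq:jac}
h(Y|X_{\cJ^c})\ge\E\ld\bigl(\rho\Gamma(X,H)\bigr)-O(n),
\end{equation}
with a constant independent of $\rho$.

\emph{Step 2: a periodic input.} By Cauchy--Binet, $\ld(\rho\Gamma(x,H))=\log\|v(x,H)\|^2$ for a vector $v$ of holomorphic polynomials. Each input symbol occurs in only $N$ rows of $J$, so $v$ has degree at most $N$ in it.

If $U$ is uniform on the unit disc and $|u|\le1$, then $\E\log|U-\alpha|\ge\log|u-\alpha|-\log2-\frac12$ for every $\alpha\in\CC$. Let $q$ be a vector polynomial of degree at most $N$. Projecting it on the direction of $q(u)$ and factorising shows that $\E\log\|q(U)\|\ge\log\|q(u)\|-2N$. We apply this to one symbol at a time. At a cost of $O(n)$, we may thus replace $X$ in \eqref{eq:jac} by the sequence $x^0$ that cycles through the $M$ standard unit vectors.

\emph{Step 3: a rank computation.} Let $L$ be a large multiple of $M$, and put $d=\lfloor\mu L\rfloor$ and $z_k=e^{2\pi\mathrm ik/L}$. For an $N\times j$ matrix polynomial $\Xi$ of degree less than $d$, define, with $L$ in place of $n$,
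\[
\Gamma_0(\Xi)=(\Gm_{x^0}\circ\Cm_d)\otimes\Id_N+\bigoplus_{k=1}^L\Xi(z_k)\Xi(z_k)^\dagger .
\]
We claim that, for almost every $\Xi$,
\begin{equation}\label{eq:rank}
\operatorname{rank}\Gamma_0(\Xi)\ge\min\{NL,\,jL+NMd\}-2MN^2 .
\end{equation}
Since minors are polynomials, one example suffices. If $j=N$, take $\Xi=\Id_N$.

Otherwise, put $c=N-j$ and $r=\lfloor(d-1)/c\rfloor$. Identify $\CC^N$ and $\CC^j$ with the homogeneous polynomials in $(\alpha,\beta)$ of degrees $N-1$ and $j-1$. Let $\Xi(z)$ be multiplication by $(\alpha-z^r\beta)^c$. It has rank $j$. By Euler's identity, its range consists of the forms whose $c$ partial derivatives of order $c-1$ vanish at $(z^r,1)$.

For a $\CC^N$-valued polynomial $g(z)$ of degree less than $d$, let $\Psi g$ list these $c$ derivatives at $(z^r,1)$. They are polynomials in $z$ of degree less than $d+jr$, so $\Psi$ maps into a space of dimension $c(d+jr)\in[Nd-cj,Nd]$. If $\Psi g=0$, then $g$ is $(\alpha-z^r\beta)^c$ times a form whose degree in $z$ is at most $d-1-cr<c$. So the kernel of $\Psi$ has dimension at most $cj$, and its range has codimension at most $cj$. Evaluating $\Psi g$ at $L/M$ distinct points is therefore a map of rank at least $\min\{Nd,cL/M\}-2cj$.

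The second summand of $\Gamma_0$ has rank $jL$. The range of the first consists of the sequences that, on each residue class modulo $M$, are the values $g(z_k)$ of some such $g$. Modulo the range of the second summand, each of the $M$ classes contributes the rank just computed. This proves \eqref{eq:rank}.

\emph{Step 4: the stationary channel.} Fix $\epsilon>0$. For $\eta>0$, let $\tau(A)$ be the sum of $\min\{1,(\lambda/\eta-1)^+\}$ over the eigenvalues $\lambda$ of $A$. It is at most the number of eigenvalues above $\eta$, and it is $\eta^{-1}$-Lipschitz in trace norm. By \eqref{eq:rank}, we can fix $L$ and then $\eta$ so that $\E\tau(\Gamma_0(\Xi))\ge(\kappa-\epsilon)L$ when $\Xi$ has i.i.d.\ $\mathcal{CN}(0,1)$ coefficients.

Let $0<\delta<1/L$. Since $f>0$ on $[0,\mu]$, there are sets $\mathcal B\subseteq[0,\delta]$ of positive measure and $\mathcal F\subseteq[0,d/L]$ of measure at least $d/L-\delta$ such that $f$ is bounded away from zero on $\mathcal F$ and on $\bigcup_{i=0}^{d-1}(\mathcal B+i/L)$. Consequently, $H$ has the law of a sum $c_1H^0+H^1$ of independent circularly-symmetric Gaussian processes, where $c_1>0$,
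\[
H^0_k=\sum_{i=0}^{d-1}z_k^i\,\Xi_{i,k},
\]
and the entries of the $\Xi_{i,k}$ are independent processes in $k$ with spectral density $1_{\mathcal B}/|\mathcal B|$.

The function $z\mapsto\log\|v(x^0,c_1H^0+zH^1)\|^2$ is subharmonic. Averaging over $|z|=1$ shows that deleting $H^1$ cannot increase its expectation. So, for some $c_2>0$ independent of $n$ and $\rho$,
\begin{equation}\label{eq:count}
\E\ld\bigl(\rho\Gamma(x^0,H)\bigr)\ge\E\ld(c_2\rho\Gamma')\ge\E\tau(\Gamma')\,\log(1+c_2\eta\rho),
\end{equation}
where $\Gamma'=(\Gm_{x^0}\circ\Rm[1_{\mathcal F}])\otimes\Id_N+\bigoplus_kH_k^0H_k^{0\dagger}$.

Cut the frame into segments of length $qL$; a final incomplete segment is negligible. Replace $\Rm[1_{\mathcal F}]$ by the block-diagonal matrix whose blocks are the $qL\times qL$ matrices $\Cm_{qd}$. By the argument for \eqref{eq:circ}, the change in trace norm is at most $(\delta+\epsilon_q)n$ for large $n$, where $\epsilon_q\to0$ as $q\to\infty$. Next, freeze each $\Xi_{i,k}$ at the start of each segment. Each entry changes by at most $2\pi\delta qL$ in root mean square. Taking $q$ large and then $\delta$ small, we obtain a block-diagonal matrix $\Gamma''$ with $\E\|\Gamma'-\Gamma''\|_1\le\epsilon\eta n$.

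Decompose the sequences on a segment into the $q$ subspaces of $L$-periodic sequences modulated by $e^{2\pi\mathrm iak/(qL)}$, $0\le a<q$. On each subspace, the corresponding block of $\Gamma''$ acts as $\Gamma_0(\Xi)$ with the frozen coefficients. Hence $\E\tau(\Gamma')\ge(\kappa-2\epsilon)n-o(n)$. Together with \eqref{eq:jac} and \eqref{eq:count}, this proves the lemma.
\end{IEEEproof}

\subsection{The Error Events}
As in \cite{AKG11}, we bound a generalised mutual information \cite{LS} for each error event. Let $y(r)$ be the output of receive antenna $r$ in one frame. Its residual in \eqref{eq:decoder} is $(\Id+\rho\,\Gm_x\circ\Rm)^{-1}y(r)$. Adding $\|y\|^2/\rho$ does not change the decision, so we may use the frame metric
\[
\Lambda(x,y)=\sum_{r=1}^Ny(r)^\dagger\bigl[(\Id+\rho\,\Gm_x\circ\Rm)^{-2}+\rho^{-1}\Id\bigr]y(r).
\]
For $\rho\ge1$ we have $\E\Lambda(X,Y)\le N(M+2)n$.

By Szeg\H o's theorem, at most $\mu n+o(n)$ eigenvalues of $\Rm$ exceed $1/\rho$. So at most $M\mu n+o(n)$ eigenvalues of $\Gm_x\circ\Rm$ exceed $M/\rho$. Apart from that many, the eigenvalues of the matrix in brackets are at least $(1+M)^{-2}$, and all of them are at least $1/\rho$. Therefore, for large $n$ and every $x$ with entries in the unit disc,
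\begin{equation}\label{eq:vol}
\log\int e^{-\Lambda(x,y)}dy\le NM\mu n\log\rho+O(n).
\end{equation}

Consider the event that exactly the users in a nonempty set $\mathcal S$ of active users are decoded wrongly. Let $\cJ$ be the set of their active antennas. Put $q(y,x_{\cJ^c})=\E\,e^{-\Lambda((X'_\cJ,x_{\cJ^c}),y)}$, where $X'_\cJ$ is an independent copy of $X_\cJ$. Condition on the transmitted codewords and the output. By Markov's inequality, a given competitor of this type has metric at most the true one with probability at most $\prod e^{\Lambda(X,Y)}q(Y,X_{\cJ^c})$, the product being over frames.

A Gaussian process with a spectral density is mixing, so the frames form an ergodic sequence. By the ergodic theorem and the union bound, the event has vanishing probability if
\[
n\sum_{s\in\mathcal S}R_s<-\E\Lambda(X,Y)-\E\log q(Y,X_{\cJ^c}).
\]
By \eqref{eq:vol} and the nonnegativity of relative entropy, the right-hand side is at least $h(Y|X_{\cJ^c})-NM\mu n\log\rho-O(n)$. Lemma~\ref{lem:low} now shows that all nonnegative tuples with
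\begin{equation}\label{eq:poly}
\sum_{s\in\mathcal S}\Pi_s\le\min\Bigl\{\sum_{s\in\mathcal S}M_s,\ N(1-M\mu)\Bigr\}\quad\text{for all }\mathcal S
\end{equation}
are achievable.

A vertex of $\cP(D)$ has at most one noninteger coordinate. For such a vertex choose $M_s=\lceil\Pi_s\rceil$, so that $M\le\lceil D\rceil\le N$. A maximiser $m$ in \eqref{eq:D} satisfies $m\ge\lceil D\rceil$, whence $N(1-M\mu)\ge N(1-m\mu)\ge D$. So the vertex satisfies \eqref{eq:poly}, and time sharing proves Theorem~\ref{th:ach}.

\section{Proof of Theorem~\ref{th:conv}}\label{sec:conv}

The bounds $\Pi_s\le\nts$ hold even when the receiver knows the fading and the other messages \cite{Tel}. For the sum, we let the users cooperate and put $M=\nt$. We first bound the mutual information by the growth of a log-determinant when the bandwidth increases from $\mu$ to $\mu+\nu$. We then bound this growth by a maximisation over $M$ real numbers.

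\subsection{Reduction to Bounded Inputs}
By Fano's inequality, it suffices to bound $I(X;Y)/n$ for a random codeword $X$ of length $n$. Appending $o(n)$ zeros, we may assume that every fixed integer divides $n$ for all large $n$.

Absorb $\sqrt\rho$ into the input, and put $P=M\rho\log\rho$. The set $\mathcal B=\{k\colon\|X_k\|^2>P\}$ has at most $n/\log\rho$ elements. By the chain rule and the Gaussian entropy bound,
\[
I(X;Y)\le n\log2+I(X;Y_{\mathcal B^c}|\mathcal B)+\frac{Nn}{\log\rho}\log(1+P).
\]
Setting the input to zero on $\mathcal B$ does not change $Y_{\mathcal B^c}$. At a cost of $O(n)$, we may therefore assume that $\|X_k\|^2\le P$ for all $k$.

We write $a\lesssim b$ if, for every $\epsilon>0$, we have $a\le b+\epsilon n\log P$ for all large $P$ and then all large $n$, uniformly over such inputs.

\subsection{Widening the Band}
For a sequence $y$ of $n$ vectors of any fixed dimension, let
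\[
F_d(y)\triangleq\ld(\Gm_y\circ\Cm_d).
\]

\begin{lemma}\label{lem:ent}
The channel output satisfies $h(Y)\lesssim N\,\E F_{n/N}(Y)$.
\end{lemma}
\begin{IEEEproof}
We reveal the outputs in groups and increase $d$ at the same time. Fix an integer $J\ge2$, and put $L=J^2$ and $b=n/(NL)$. For $1\le i\le L$, let $\mathcal T_i$ be the set of times congruent to $i$ modulo $L$. Let $\mathcal A_i=\mathcal T_1\cup\dots\cup\mathcal T_i$ and $\mathcal A_0=\emptyset$. Define
\[
\phi(i,j)=\E F_{jb}(Y_{\mathcal A_i}),\qquad\delta_i(j)=\phi(i-1,j)-\phi(i-1,j-1),
\]
where $Y_{\mathcal A}$ is extended by zeros outside $\mathcal A$. Increasing $j$ by one adds a positive semidefinite matrix of rank at most $Nb$ and expected trace at most $Nb(1+P)$. Hence
\begin{equation}\label{eq:incr}
0\le\delta_i(j)\le\beta\triangleq\frac nL\log(2+P).
\end{equation}
We claim that, for $N\le j\le L+N+J$,
\begin{equation}\label{eq:step}
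h(Y_{\mathcal T_i}|Y_{\mathcal A_{i-1}})\le N\bigl[\phi(i,j)-\phi(i-1,j)\bigr]+\phi(i-1,j)-\phi(i-1,j-N)+O_J(n\log\log P).
\end{equation}

To prove this, write $d=jb$, $\mathcal T=\mathcal T_i$ and $\mathcal A=\mathcal A_{i-1}$, and fix $y$. Let $g$ be an auxiliary random polynomial of degree less than $d$ with i.i.d.\ $\mathcal{CN}(0,\Id_N/n)$ coefficients. Put $g_k=g(\omega^k)$ and $U_k=y_k^\T g_k+\xi_k$, with independent $\xi_k\sim\mathcal{CN}(0,1)$. Then $\log\det\Cov(U_{\mathcal A})=F_d(y_{\mathcal A})$.

For $k\in\mathcal T$, let $\Sigma_k$ be the covariance of $g_k$ given $U_{\mathcal A}$ and the $U_l$ with $l\in\mathcal T$, $l<k$. It depends on $y$ only through these earlier indices, and $0\prec\Sigma_k\preceq(d/n)\Id_N$. The chain rule gives
\begin{equation}\label{eq:chain}
\sum_{k\in\mathcal T}\log(1+y_k^\T\Sigma_k\bar y_k)=F_d(y_{\mathcal A\cup\mathcal T})-F_d(y_{\mathcal A}).
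\end{equation}
As in the duality method of \cite{LM}, we bound entropy by a cross-entropy. For $Y_k$ we use the density proportional to $(1+y_k^\T\Sigma_k\bar y_k)^{-N-1/\log P}$. The integral of this function is $O(\log P)/\det\Sigma_k$. So the entropy of $Y_k$ given the earlier outputs is at most
\begin{equation}\label{eq:dual}
N\,\E\log(1+Y_k^\T\Sigma_k\bar Y_k)-\E\log\det\Sigma_k+O_J(\log\log P).
\end{equation}
Conditioning on $g_l$ instead of $U_l$ can only decrease $\Sigma_k$. Hence
\begin{equation}\label{eq:post}
\sum_{k\in\mathcal T}\log\det\Sigma_k\ge\log\det\Cov(g_{\mathcal T}|U_{\mathcal A})
=\log\det\Cov(g_{\mathcal T})+\log\det\Cov(U_{\mathcal A}|g_{\mathcal T})-F_d(y_{\mathcal A}).
\end{equation}
Since $d\ge n/L$, we have $\Cov(g_{\mathcal T})\succeq\Id/L$.

Given $g_{\mathcal T}$, the centred polynomial $g$ is white on the subspace of multiples of $q(z)=(z^{n/L}-\omega^{in/L})/2$. Multiplication by $q$ is a contraction on coefficients. So the conditional covariance of $g$ dominates that of $qg'$, where $g'$ is defined like $g$ with degree less than $d-n/L$. For $k\in\mathcal A$ we have $|q(\omega^k)|=|\sin(\pi(k-i)/L)|\ge1/L$. It follows that
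\[
\log\det\Cov(U_{\mathcal A}|g_{\mathcal T})\ge F_{d-n/L}(y_{\mathcal A})-2n\log L .
\]
With \eqref{eq:chain}--\eqref{eq:post}, this proves \eqref{eq:step}.

The main terms on the right of \eqref{eq:step} equal
\[
N\bigl[\phi(i,j)-\phi(i-1,j-1)\bigr]+\sum_{u=0}^{N-1}\bigl[\delta_i(j-u)-\delta_i(j)\bigr].
\]
Put $j=i+r$, sum over $1\le i\le L$, and average over $N\le r<N+J$. The first part telescopes in $i$ and the second in $r$. By \eqref{eq:incr}, which also holds for the increments of $\phi(L,\cdot)$,
\[
h(Y)\le N\phi(L,L)+N(N+J)\beta+N^2L\beta/J+O_J(n\log\log P).
\]
Here $\phi(L,L)=\E F_{n/N}(Y)$, and the two terms containing $\beta$ are $O(n\log P)/J$. Since $J$ is arbitrary, the lemma follows.
\end{IEEEproof}

From now on, let $d=\lfloor\mu n\rfloor$ and $d'=d+n/N$. We have $\E[\Gm_Y|X]=N(\Id+\Gm_X\circ\Rm)$. Since $\int f=1$,
\[
\Rm\circ\Rm[1_{[0,\nu]}]=\Rm[f*1_{[0,\nu]}]\preceq\Rm[1_{[0,\mu+\nu]}].
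\]
Concavity and \eqref{eq:circ} therefore give $\E F_{n/N}(Y)\lesssim\E F_{d'}(X)$.

Next, $h(Y|X)=Nn\log(\pi e)+N\,\E\ld(\Gm_X\circ\Rm)$. For $0<\eta<1$, let $\mathcal F=\{\lambda\in[0,\mu]\colon f(\lambda)<\eta\}$, so that $1_{[0,\mu]}\le f/\eta+1_{\mathcal F}$. Subadditivity, Szeg\H o's theorem and \eqref{eq:circ} give
\[
F_d(x)\le\ld(\Gm_x\circ\Rm)+n\log(1/\eta)+Mn|\mathcal F|\log(1+P)+o(n).
\]
Since $|\mathcal F|\to0$ as $\eta\to0$, we conclude that
\begin{equation}\label{eq:widen}
I(X;Y)\lesssim N\max_x\bigl[F_{d'}(x)-F_d(x)\bigr],
\end{equation}
where the maximum is over sequences with $\|x_k\|^2\le P$.

\subsection{An Inequality for Block Toeplitz Determinants}
We regard functions on the unit circle as functions of $\theta\in\mathbb R/\mathbb Z$, with $z=e^{2\pi\mathrm i\theta}$. Unmarked integrals are over $\theta$. For a real vector function $u$ with Fourier coefficients $\hat u(l)$, Parseval's identity gives Douglas's formula
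\begin{equation}\label{eq:doug}
\cD(u)\triangleq\sum_{l\ge1}l\,\|\hat u(l)\|^2=\int_{-1/2}^{1/2}\frac{\|\Delta_tu\|_2^2}{8\sin^2\pi t}\,dt,\qquad\Delta_tu=u(\cdot+t)-u .
\end{equation}

A \emph{weight} is a Lipschitz, positive definite, $M\times M$ function $W$. Let $T_j(W)$ be the block Toeplitz matrix of the form $\|g\|_W^2=\int g^\dagger Wg$ on the $\CC^M$-valued polynomials of degree less than $j$. Let $\Km_j=\sum g_lg_l^\dagger$, the sum being over an orthonormal basis of that space. Then $x^\T\Km_j(z)\bar x$ is the maximum of $|x^\T g(z)|^2$ over its unit ball. We call $W$ a \emph{Bernstein--Szeg\H o weight of order $d$} if $W^{-1}$ is a trigonometric polynomial of degree at most $d$. In this subsection $d$ is arbitrary. We use three classical results.

\begin{enumerate}
\item[(T1)] The Szeg\H o--Widom theorem \cite{Widom}: for every weight, $\log\det T_j(W)-j\int\log\det W$ converges to $\cE(W)\triangleq\log\det\bigl(T(W)T(W^{-1})\bigr)$, where $T(\cdot)$ is the semi-infinite Toeplitz operator.
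\item[(T2)] The matrix Fej\'er--Riesz theorem \cite{Ros}: a positive definite trigonometric polynomial of degree at most $d$ equals $AA^\dagger$ on the circle, for a matrix polynomial $A$ of degree at most $d$ that is invertible on the closed disc.
\item[(T3)] The maximum-entropy extension \cite{DGK,DPS}: every positive definite block Toeplitz matrix with $d+1$ block rows equals $T_{d+1}(W)$ for a Bernstein--Szeg\H o weight of order $d$.
\end{enumerate}

The ratios $\det T_{j+1}/\det T_j$ are determinants of prediction-error covariances, so they are nonincreasing. The sequence in (T1) is therefore nondecreasing. In particular, $\cE(W)\ge0$ and
\begin{equation}\label{eq:sw}
\log\det T_j(W)\le j\int\log\det W+\cE(W).
\end{equation}
Moreover, $\Id-T(W)T(W^{-1})$ is a product of two Hankel operators, whose squared Hilbert--Schmidt norms are sums of the type \eqref{eq:doug} for $W$ and $W^{-1}$. Hence $\cE$, like $\cD$, is continuous under uniform convergence with bounded Lipschitz constants.

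Let $W$ be a Bernstein--Szeg\H o weight of order $d$. By (T2), $W^{-1}=A_+(z)A_+(z)^\dagger=A_-(\bar z)A_-(\bar z)^\dagger$ on the circle. Put $\tilde A(z)=z^dA_-(1/z)$. The columns of $z^jA_+$, $j\ge0$, form an orthonormal basis of the closure of the polynomials in $\|\cdot\|_W$. The columns of $z^j\tilde A$, $j\ge0$, are also orthonormal. They are orthogonal to the polynomials $g$ of degree less than $d$, because $A_-(\bar z)^{-1}g(z)$ contains only frequencies below $d$. Their leading coefficient $A_-(0)$ is invertible, so they span the orthogonal complement of those polynomials. This has three consequences.

First, $\det T_{j+1}/\det T_j$ is constant for $j\ge d$, so
\begin{equation}\label{eq:bs}
\log\det T_d(W)=d\int\log\det W+\cE(W).
\end{equation}
Second, on the circle,
\begin{equation}\label{eq:kern}
\Km_j=\Km_d+(j-d)W^{-1},\qquad j\ge d .
\end{equation}
Third, the Christoffel--Darboux formula $(1-|z|^2)\Km_d=A_+A_+^\dagger-\tilde A\tilde A^\dagger$ holds in the disc. Define $W_+(z)=(A_+(z)A_+(z)^\dagger)^{-1}$ and $W_-(z)=(A_-(\bar z)A_-(\bar z)^\dagger)^{-1}$ on the closed disc. Differentiating the formula in $r=|z|$ at $r=1$ gives
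\begin{equation}\label{eq:cd}
W\Km_dW=dW+\tfrac12\,\partial_r(W_++W_-).
\end{equation}

The next lemma lets us discard the eigenvectors of $W$.

\begin{lemma}\label{lem:widom}
Let $S$ be a Lipschitz Hermitian matrix function with eigenvalues $\sigma=(\sigma_1\ge\dots\ge\sigma_M)$. Let $\psi(\theta,y)$ be real and Lipschitz, and nondecreasing and $1$-Lipschitz in $y$. Put $\tilde S=\psi(\theta,S)$ and $\tilde\sigma_i=\psi(\theta,\sigma_i)$. Then
\[
\cE(e^{\tilde S})-\cD(\tilde\sigma)\le\cE(e^S)-\cD(\sigma).
\]
In particular, taking $\psi=0$ gives $\cD(\sigma)\le\cE(e^S)$.
\end{lemma}
\begin{IEEEproof}
Write $\mathcal X(S)=\cE(e^S)-\cD(\sigma)$. Let $\varphi(\theta,y)$ be Lipschitz and nondecreasing in $y$, and put $\Gamma=\varphi(\theta,S)$ and $\gamma_i=\varphi(\theta,\sigma_i)$. We first show that
\begin{equation}\label{eq:tangent}
\mathcal X(S+\Gamma)\ge\mathcal X(S)-\cD(\gamma).
\end{equation}
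Ordered eigenvalues, and Lipschitz functions of Hermitian matrices, are Lipschitz in the Frobenius norm. Approximating $e^{-S}$ by its Fej\'er means, we may thus assume that $W=e^S$ is a Bernstein--Szeg\H o weight of some order $d$.

Choose a basis $(g_l)$ of the polynomials of degree less than $d$ that is orthonormal for $W$ and orthogonal for $e^{S+\Gamma}$. With $\Omega=W^{1/2}\Km_dW^{1/2}$, Jensen's inequality gives
\[
\log\frac{\det T_d(e^{S+\Gamma})}{\det T_d(W)}=\sum_l\log\int g_l^\dagger W^{1/2}e^\Gamma W^{1/2}g_l\ge\int\tr(\Gamma\Omega).
\]
By \eqref{eq:sw} and \eqref{eq:bs},
\begin{equation}\label{eq:first}
\cE(e^{S+\Gamma})-\cE(e^S)\ge\int\tr\bigl(\Gamma(\Omega-d\Id)\bigr).
\end{equation}

Fix $\theta$ and an ordered orthonormal eigenbasis of $S(\theta)$. Let $V_j$ be the constant matrix formed by its first $j$ vectors. By \eqref{eq:cd}, at this point,
\[
\tr\bigl(V_j^\dagger(\Omega-d\Id)V_j\bigr)=\tfrac12\sum_\pm\partial_r\log\det(V_j^\dagger W_\pm V_j).
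\]
By Cauchy--Binet, $\det(V_j^\dagger W_\pm V_j)$ is a sum of squared moduli of holomorphic functions. Its logarithm is therefore subharmonic, and it is smooth on the closed disc. On the circle the logarithm is at most $\sigma_1+\dots+\sigma_j$, with equality at $\theta$. Let $\sigma_i^{(r)}$ be the harmonic extension of $\sigma_i$ at radius $r$. The maximum principle gives
\[
\tr\bigl(V_j^\dagger(\Omega-d\Id)V_j\bigr)\ge\sum_{i\le j}\frac{\sigma_i(\theta)-\sigma_i^{(r)}(\theta)}{1-r}-O(1-r),
\]
uniformly in $\theta$. For $j=M$ the logarithm is harmonic, and equality holds up to $O(1-r)$.

Now $\Gamma=\sum_j(\gamma_j-\gamma_{j+1})V_jV_j^\dagger$, where $\gamma_{M+1}=0$, and the coefficients with $j<M$ are nonnegative. Sum over $j$, integrate, and let $r\to1$. The right-hand side of \eqref{eq:first} is then at least
\[
\sum_i\sum_{l\in\mathbb Z}|l|\,\hat\sigma_i(l)\,\overline{\hat\gamma_i(l)}=\cD(\sigma+\gamma)-\cD(\sigma)-\cD(\gamma).
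\]
The ordered eigenvalues of $S+\Gamma$ are $\sigma+\gamma$, so \eqref{eq:tangent} follows.

Finally, let $S_t=(1-t)\tilde S+tS$. For $t>0$, the map $y\mapsto(1-t)\psi(\theta,y)+ty$ has an increasing inverse that is jointly Lipschitz. Since $y-\psi(\theta,y)$ is nondecreasing, $S-\tilde S$ is a nondecreasing Lipschitz function of $S_t$. By \eqref{eq:tangent},
\[
\mathcal X(S_{t+\epsilon})\ge\mathcal X(S_t)-\epsilon^2\,\cD(\sigma-\tilde\sigma).
\]
Summing over ever finer partitions of $[t,1]$ gives $\mathcal X(S)\ge\mathcal X(S_t)$. Letting $t\to0$ completes the proof.
\end{IEEEproof}

\subsection{Reduction to Finitely Many Variables}
Let $\mathcal Q=\{a\in\mathbb R^M\colon1\ge a_1\ge\dots\ge a_M\ge0\}$. One may think of $P^{a_i}$ as the local strength of the $i$th spatial stream. We call a pair of Lipschitz functions $\ell\colon\mathcal Q\to[0,1]$ and $\chi\colon\mathcal Q\times\mathbb R\to[0,\infty)$ \emph{admissible} if
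\begin{itemize}
\item $\chi(a,\cdot)$ is nondecreasing and $1$-Lipschitz, vanishes on $(-\infty,0]$, and satisfies $\chi(a,y)\ge y-\ell(a)$;
\item the map $\Phi(a)=(\chi(a,a_i))_{i=1}^M$ is $1$-Lipschitz in the Euclidean norm.
\end{itemize}

\begin{lemma}\label{lem:finite}
For every admissible pair and all $x$ with $\|x_k\|^2\le P$,
\[
F_{d'}(x)-F_d(x)\lesssim n\log P\,\max_{a\in\mathcal Q}c(a),\qquad
c(a)\triangleq\ell(a)+(\mu+\nu)\sum_i\Phi_i(a)-\mu\sum_ia_i .
\]
\end{lemma}
\begin{IEEEproof}
Constants $C$ may depend on $M$, $N$, $\mu$ and the pair, but not on $n$, $P$, $x$ or the parameter $\delta$ below.

\emph{Step 1: a weight for the input.} Since $\det(\Id+AA^\dagger)=\det(\Id+A^\dagger A)$, the number $F_j(x)$ is the log-determinant of the block Toeplitz form
\[
Q(g)=\int\|g\|^2+\frac1n\sum_k|x_k^\T g(\omega^k)|^2
\]
on polynomials of degree less than $j$. By (T3), there is a Bernstein--Szeg\H o weight $W$ of order $d$ with $\|g\|_W^2=Q(g)$ whenever $\deg g\le d$. Applying this to the columns of $\tilde A$ gives
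\begin{equation}\label{eq:norm}
\int\tr W^{-1}+\frac1n\sum_kx_k^\T W(\omega^k)^{-1}\bar x_k=M .
\end{equation}
Let $\sigma$ be the ordered eigenvalues of $\log W$. By \eqref{eq:norm} and Jensen's inequality, $\int\sum_i(-\sigma_i)^+\le M$ and $\int\sum_i\sigma_i\ge0$. Lemma~\ref{lem:widom}, \eqref{eq:bs} and Hadamard's inequality then give
\begin{equation}\label{eq:energy}
\cD(\sigma)\le\cE(W)\le F_d(x)\le n\log(1+P).
\end{equation}

\emph{Step 2: smoothing.} Fix $0<\delta<1/e$. For $|z_0|=1$, the polynomial $q(z)=d^{-1}\sum_{j=0}^{d-1}(z/z_0)^j$ has modulus at least $2/\pi$ on the arc of length $1/n$ centred at $z_0$. Evaluating $Q$ on $q$ times each unit vector gives $\int|q|^2\tr W\le M(1+P)/d$. By Jensen's inequality, the mean of $\sigma_1$ over any arc of length $h\in[\delta/n,1/n]$ is therefore at most $p\triangleq\log(CP/\delta)$. We take $C\ge2$, so that $p\ge\log(1+P)$.

Put $u=\sigma/p$, so that $\cD(u)\le n/p$. Let $v$ be the centred moving average of $u$ over arcs of length $h$. Then $a(\theta)\triangleq v(\theta)^+$ lies in $\mathcal Q$. Since $\hat v(l)=\hat u(l)\sin(\pi lh)/(\pi lh)$, the derivative $\dot v$ satisfies
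\[
h\|\dot v\|_2^2+h^{-1}\|u-v\|_2^2\le C\sum_{l\ge1}\|\hat u(l)\|^2\min\{l^2h,1/h\}.
\]
The integral of the right-hand side against $dh/h$ over $(0,\infty)$ is $2C\cD(u)$. We can thus fix $h\in[\delta/n,1/n]$ such that
\begin{equation}\label{eq:scale}
h\|\dot v\|_2^2+h^{-1}\|u-v\|_2^2\le\frac{Cn}{p\log(1/\delta)} .
\end{equation}
In particular, $\|u-v\|_2\le C/\sqrt p$ and $\|\dot v\|_2\le Cn/\sqrt{\delta p}$.

\emph{Step 3: a second weight.} Define
\[
\tilde W=\exp\bigl(p\,\chi(a,p^{-1}\log W)\bigr),\qquad\tilde u_i=\chi(a,u_i).
\]
Then $\tilde W\succeq\Id$ and $W\preceq e^{p\ell(a)}\tilde W$. Since $\Phi_i(a)=\chi(a,v_i)$, we also have $\|\tilde u-\Phi(a)\|\le\|u-v\|$ pointwise.

The map $\Phi$ is $1$-Lipschitz and $\|\Delta_tv\|_2\le\|\Delta_tu\|_2$, so
\[
\|\Delta_t\tilde u\|_2\le\|\Delta_tu\|_2+2\|u-v\|_2 .
\]
The Lipschitz properties of $\chi$ give a second bound,
\[
\|\Delta_t\tilde u\|_2\le\|\Delta_tu\|_2+C|t|\,\|\dot v\|_2 .
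\]
Use the first for $|t|>h$ and the second for $|t|\le h$. Minkowski's inequality in \eqref{eq:doug} yields
\[
\cD(\tilde u)^{1/2}\le\cD(u)^{1/2}+C\bigl(h\|\dot v\|_2^2+h^{-1}\|u-v\|_2^2\bigr)^{1/2}.
\]
By Lemma~\ref{lem:widom} and \eqref{eq:scale},
\begin{equation}\label{eq:noincrease}
\cE(\tilde W)-\cE(W)\le p^2\bigl(\cD(\tilde u)-\cD(u)\bigr)\le\frac{Cnp}{\sqrt{\log(1/\delta)}} .
\end{equation}

\emph{Step 4: returning to the samples.} Let $\gamma_k$ be the maximum of $n^{-1}|x_k^\T g(\omega^k)|^2$ over $\deg g<d'$ and $\|g\|_{\tilde W}\le1$. Since $\tilde W\succeq\Id$, Hadamard's inequality gives
\begin{equation}\label{eq:had}
F_{d'}(x)\le\log\det T_{d'}(\tilde W)+\sum_k\log(1+\gamma_k).
\end{equation}
Let $\mathcal I_k$ be the arc of length $1/n$ centred at $\omega^k$, and let $\ell_k$ be the maximum of $\ell(a)$ on it. Put
\[
q_k(z)=\Bigl(\frac1n\sum_{j=0}^{n-1}(z\omega^{-k})^j\Bigr)^{\lceil2p\rceil}.
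\]
On the circle, the expression in parentheses has modulus at most $1$, and at most $3/4$ outside $\mathcal I_k$. Hence $|q_k|^2\le e^{-p}$ outside $\mathcal I_k$, and $|q_k|^2W\preceq e^{p\ell_k}\tilde W$ on the whole circle. Also, $q_k(\omega^k)=1$ and $\deg(q_kg)<d''\triangleq d'+\lceil2p\rceil n$. By \eqref{eq:kern},
\[
\gamma_k\le\frac{e^{p\ell_k}}n\,x_k^\T\Km_{d''}(\omega^k)\bar x_k
\le e^{p\ell_k}\Bigl(1+\frac{d''}n\,x_k^\T W(\omega^k)^{-1}\bar x_k\Bigr).
\]
Here we used $x_k^\T\Km_d(\omega^k)\bar x_k\le n$, which follows from the definition of $Q$. Now \eqref{eq:norm} and Jensen's inequality give
\begin{equation}\label{eq:samples}
\sum_k\log(1+\gamma_k)\le p\sum_k\ell_k+n\log(Cp)\le np\int\ell(a)+Cp\|\dot v\|_2+n\log(Cp).
\end{equation}

\emph{Step 5: conclusion.} Combine \eqref{eq:had}, \eqref{eq:samples} and \eqref{eq:sw} for $\tilde W$, subtract \eqref{eq:bs}, and use \eqref{eq:noincrease}. This gives
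\[
\frac{F_{d'}(x)-F_d(x)}{np}\le\int\Bigl(\ell(a)+\frac{d'}n\sum_i\tilde u_i-\frac dn\sum_iu_i\Bigr)
+\frac C{\sqrt{\log(1/\delta)}}+\frac C{\sqrt{\delta p}}+\frac{\log(Cp)}p .
\]
We have $\int\sum_i\tilde u_i\le\int\sum_i\Phi_i(a)+C/\sqrt p$ and $\int\sum_iu_i=\int\sum_iv_i\ge\int\sum_ia_i-M/p$. Let $n\to\infty$, then $P\to\infty$, and finally $\delta\to0$.
\end{IEEEproof}

\subsection{The Three Bounds}
By \eqref{eq:widen} and Lemma~\ref{lem:finite}, the sum pre-log is at most $N\max_{\mathcal Q}c$ for every admissible pair.

\subsubsection*{Bound (i)}
Let $b$ be the Euclidean projection of $a$ onto the convex set $\{b\ge0\colon\sum_ib_i\le m-1\}$. Then $b_i=(a_i-t)^+$, where $t=t(a)$ is the least $t\ge0$ with $\sum_i(a_i-t)^+\le m-1$. The function $t(a)$ is $1$-Lipschitz in the maximum norm. Take
\[
\ell(a)=\min\{2t,1\},\qquad\chi(a,y)=(y-\ell(a))^+ .
\]
Then $\Phi(a)=(2b-a)^+$. The reflection $a\mapsto2b-a$ in a closed convex set is $1$-Lipschitz, so the pair is admissible. There are three cases.

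If $t=0$, then $c(a)=\nu\sum_ia_i\le\nu(m-1)$.

Suppose that $0<t\le1/2$. Then $\sum_ib_i=m-1$ and every $b_i<1$, so at least $m$ of the $b_i$ are positive. Hence $\sum_ia_i\ge m-1+mt$. We also have $\sum_i\Phi_i(a)\le m-1-mt$. This is immediate if at least $m$ of the $b_i$ exceed $t$. Otherwise the sum is at most $(m-1)(1-2t)$, which suffices because $m\ge2$. Thus
\[
c(a)\le\nu(m-1)+2t\bigl(1-m(\mu+\nu/2)\bigr).
\]

If $t>1/2$, then $\Phi(a)=0$ and $a_i\ge2b_i$. Therefore
\[
c(a)\le1-2(m-1)\mu\le\nu(m-1)+1-m(\mu+\nu/2).
\]

In all three cases, $Nc(a)\le m-1+[N(1-m\mu)-m/2]^+$.

\subsubsection*{Bound (ii)}
Let $\beta=\mu/(\mu+\nu)$, and take $\ell=1-\beta$ and $\chi(a,y)=\max\{\beta y^+,y-\ell\}$. Then $\Phi(a)=\beta a$ and $Nc(a)=N(1-\beta)=N/(1+N\mu)$.

\subsubsection*{Bound (iii)}
Let $m=m^*$ and $\beta=1/\sqrt m$. Adding silent antennas if necessary, we may assume that $M\ge m$. Take
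\[
\ell(a)=a_1-\beta(a_1-a_m),\qquad\chi(a,y)=\max\{\beta(y-a_m)^+,\,y-\ell(a)\}.
\]
Then $\Phi_i(a)=\beta(a_i-a_m)$ for $i<m$, and $\Phi_i(a)=0$ otherwise. The linear map $a\mapsto(a_i-a_m)_{i<m}$ has norm at most $\sqrt m$, so the pair is admissible.

The function $c$ is linear on $\mathcal Q$. It therefore suffices to evaluate it at the vertices, which consist of $j$ ones followed by zeros. For $j\ge m$ its value is $1-j\mu\le1-m\mu$. For $j=0$ its value is $0$, and the hypothesis implies $1-m\mu\ge0$. For $1\le j<m$ its value is
\begin{equation}\label{eq:vertex}
1-\beta+j\bigl(\beta(\mu+\nu)-\mu\bigr).
\end{equation}
The hypothesis reads $\mu\le\beta\bigl(1-(m-1)(\mu+\nu)\bigr)$, which says that \eqref{eq:vertex} is at most $1-m\mu$ for $j=m-1$. Since $m(\mu+\nu)\ge1$, it also gives $\mu\le\beta(\mu+\nu)$, so \eqref{eq:vertex} is nondecreasing in $j$. Hence $N\max_{\mathcal Q}c\le N(1-m\mu)$. This proves Theorem~\ref{th:conv}.

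\end{document}
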